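# A Worst-Case Time Lower Bound for Sequential Quantized Isotonic L2 Regression with Ordered Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** When scores arrive in increasing order, isotonic L2 regression can be updated in constant amortized time. Gokcesu and Gokcesu use quantization to bound the time spent on each single sample. We show that this worst-case time cannot be made independent of the quantizer. For $N$ samples of unit weight and a uniform quantizer with $N^{\Omega(1)}$ levels, every algorithm needs $\Omega(\log^{1/3}N/(\log\log N)^{4/3})$ memory accesses to calibrate some sample. The bound holds for randomized algorithms in the cell-probe model, even if they may spend $2^{\log^{1/3}N}$ further accesses between samples. It also covers the unquantized problem, so the pool adjacent violators algorithm cannot be de-amortized. We complement it with an algorithm that takes $O(\sqrt{\log N})$ worst-case time per sample.

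## I. Introduction

A learning model often ranks its inputs well while its numerical scores are inaccurate. Calibration corrects the scores with a mapping fitted to observed targets. A sigmoid fit [2] fixes the shape of this mapping, and binning fixes its steps. Isotonic regression asks only that it be monotone [3]. For sorted scores, the pool adjacent violators algorithm (PAVA) finds the optimal monotone mapping in linear time [4], [5].

Gokcesu and Gokcesu [1] study how to update this mapping when its values are restricted to $K$ levels. For unordered scores they obtain $O(K\log N)$ time per sample. Dynamic convex hulls give $O(\log^2N)$ regardless of $K$ [6], [7]. For ordered scores, Section IV of [1] notes that PAVA is cheap on average, but that one sample may trigger a long cascade of poolings. Joining groups that share a level shortens the cascade to $O(K)$.

How far can this worst-case bound be improved? Binary search, as in real-time convex hull algorithms [8], gives $O(\log K)$. With unit weights one might expect much more. At any fixed time, the response depends only on the next target. It is then a predecessor search, which takes $O(\log\log K)$ time in a linear-size structure [10]. We know of no published lower bound for the problem, and an argument that fixes the time cannot go beyond this doubly logarithmic cost.

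We show that the true cost is exponentially larger. Suppose an algorithm with $w$-bit words does $\tau$ amortized work per sample. We prove that it needs $\Omega(h_0/\log h_0)$ time to respond to some sample, where

$$h_0=\min\left\{\left(\frac{\log K}{\log w}\right)^{1/3},\ \left(\frac{\log K}{\log\tau}\right)^{1/2}\right\}.\tag{1}$$

The difficulty comes from the unknown arrival time of one outlier. Every new sample moves all the thresholds of the predecessor search, each at its own speed, and no algorithm can keep them ready for use.

The proof borrows several ideas. Its outline is that of round elimination [11], [12]. It exploits small space through many independent subproblems, as in [10], and through cell sampling [13]. Lemma 5 is a discrete form of the classical smoothing property of the Radon transform, proved by a second moment as in the leftover hash lemma [14]. It is related in spirit to the communication lower bound for points and halfplanes in [15]. Lemma 4 uses standard tools for persistent arrays [16]–[18].

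Section II defines the problem. Section III constructs the hard streams. Section IV turns a sequential algorithm into one table that serves all arrival times. Section V proves the lower bound. Section VI gives algorithms within a polynomial of it.

## II. Problem Definition

Let $2\le K\le N\le 2^w$ and $\mathcal Q=\{0,\ldots,K-1\}$. Logarithms are binary. We use a special case of the problem in [1], which only strengthens a lower bound. The $n$-th sample has

$$x_n=n,\qquad \alpha_n=1,\qquad y_n\in\mathcal Q$$

as its score, weight and target. After $n\le N$ samples, an optimal quantized mapping $C_n$ minimizes $\sum_{i\le n}(y_i-C(i))^2$ over nondecreasing $C$ with values in $\mathcal Q$.

Let $S_i=y_1+\cdots+y_i$. The unquantized isotonic regression maps the newest sample to the largest suffix mean [5],

$$\mu_n=\max_{0\le i<n}\frac{S_n-S_i}{n-i}.\tag{2}$$

**Lemma 1.** *Every optimal quantized mapping satisfies $|C_n(n)-\mu_n|\le 1/2$.*

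*Proof.* Let $z=C_n(n)$. If $z>\mu_n+1/2$, the samples mapped to $z$ form a suffix with mean below $z-1/2$. Lowering their value by one reduces the loss.

If $z<\mu_n-1/2$, raise by one all values on a suffix with mean $\mu_n$. The loss changes by at most the length of the suffix times $2(z-\mu_n)+1$, which is negative. Both changes keep the mapping monotone and inside $\mathcal Q$. ∎

We work in the cell-probe model [19]. Memory consists of $w$-bit cells with $w$-bit addresses and is initially zero. A probe reads or writes one cell, and computation is free. Nothing is retained between samples except the memory and a read-only random string.

**Definition 1.** A *calibrator* receives $(n,y_n)$, makes probes, outputs an integer $z_n$, and may then make further probes. For every stream and every $n$, it satisfies $|z_n-\mu_n|\le1$ with probability at least $2/3$.

**Definition 2.** A calibrator has *latency* $t$ if it always makes at most $t$ probes between receiving a sample and producing the output. It has *work* $\tau$, an integer at least $2$, if it always makes at most $\tau n$ probes in total on the first $n$ samples, for every $n$.

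By Lemma 1, any algorithm that reports the optimal calibrated value of the newest sample is a calibrator, whether or not it quantizes. The ordered-score algorithm of [1] has latency $O(K)$ and work $O(1)$.

## III. From a Tree of Lines to an Ordered Stream

### A. The Tree of Lines

Let $h$ be an integer larger than a suitable absolute constant, and set

$$B=w^3,\qquad P=\tau B^h,\qquad L=P^{6h},\qquad k=L/B^{h-1},\qquad V=L^{4h}.$$

Until Theorem 1 we assume

$$4V<K.\tag{3}$$

Since $K\le2^w$, this implies $h^3\le w$. In particular, $w$ is large.

Take a tree of depth $h$ whose root has $k$ children and whose other inner nodes have $B$ children. Number its leaves $u=0,\ldots,L-1$ from left to right. A leaf is reached through child indices $i_1,\ldots,i_h$, counted from zero. Define

$$M_j=200L^{4(h-j)},\qquad \bar\theta_u=10L\sum_{j=1}^hM_j\,i_j .$$

We will use $\sum_{j'\ge j}M_{j'}\le1.1M_j$. The base lines, with slopes $\bar\theta_u$, are

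$$\bar\ell_0=0,\qquad \bar\ell_{u+1}(x)=\bar\ell_u(x)+(\bar\theta_{u+1}-\bar\theta_u)\left(x-u-\tfrac12\right).$$

Each node $v$ at depth $j\ge1$ independently draws $(a_v,b_v)$ uniformly from $[0,1]^2$ and sets

$$\rho_v(x)=M_j(a_vL+b_vx).$$

Thus $0\le\rho_v\le3LM_j$ on $[0,2L]$.

The line $\ell_v$ of a node $v$ is the base line of its leftmost leaf plus the sum of $\rho_{v'}$ over all non-root nodes $v'$ on the path to $v$, including $v$. For a leaf $u$, let $\theta_u$ be the slope of $\ell_u$. Let $T$ denote all the random coefficients. Let $T_v$ denote those of $v$ and its descendants, indexed relative to $v$.

**Lemma 2.** *For every $T$:*

1. *Every leaf $u$ satisfies $\ell_u(u)=\max_{u'}\ell_{u'}(u)$, where the maximum is over leaves.*
2. *If $v$ has depth $1\le j<h$ and $u$ is a leaf below it, then $|\ell_u-\ell_v|\le M_j/(6L)$ on $[0,2L]$.*
3. *Every node $v$ satisfies $|\ell_v|\le V$ on $[0,2L]$.*

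*Proof.* Suppose the paths to $u$ and $u+1$ first differ at depth $j$. With $M_{h+1}=0$,

$$g:=\bar\theta_{u+1}-\bar\theta_u\ge10L(M_j-1.1BM_{j+1})\ge9LM_j .$$

The terms of their common ancestors cancel. Hence, on $[0,2L]$,

$$\left|\ell_{u+1}(x)-\ell_u(x)-g\left(x-u-\tfrac12\right)\right|\le3.3LM_j<g/2 .$$

For integers $x$ in this range, $\ell_{u+1}(x)-\ell_u(x)$ is therefore negative when $x\le u$ and positive when $x>u$. This proves part 1.

The base slopes increase, so telescoping gives $|\bar\ell_u-\bar\ell_{u'}|\le2L|\bar\theta_u-\bar\theta_{u'}|$ on $[0,2L]$. In part 2 we obtain

$$|\ell_u-\ell_v|\le2L\cdot11LBM_{j+1}+3.3LM_{j+1}\le\frac{23BM_j}{L^2}\le\frac{M_j}{6L}.$$

Likewise $|\ell_v|\le2L\cdot11L^2M_1+3.3LM_1\le4600L^{4h-1}\le V$. ∎

### B. The Hard Stream

Let $Y_i=\lfloor\max_u\ell_u(i)\rfloor$ for $0\le i<2L$. The *main stream* has targets

$$y_i=Y_i-Y_{i-1}+2V,\qquad1\le i<2L.$$

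Independently of $T$ and of each other, choose a uniform leaf $u$ and a uniform time $x\in\mathcal X=\{L,\ldots,2L-1\}$. The *hard stream* consists of $y_1,\ldots,y_{x-1}$ followed by the outlier

$$y^*=\lfloor\ell_u(x)\rfloor-Y_{x-1}+2V.\tag{4}$$

All targets lie in $[0,4V]$ by Lemma 2. By (3), they belong to $\mathcal Q$, and both streams have length at most $N$.

**Lemma 3.** *On the hard stream, $|\mu_x-2V-\theta_u|<1$.*

*Proof.* By (2),

$$\mu_x-2V=\max_{0\le i<x}\frac{\lfloor\ell_u(x)\rfloor-Y_i}{x-i}.$$

Since $Y_i>\ell_u(i)-1$, every ratio is below $\theta_u+1$. By Lemma 2, $Y_u\le\ell_u(u)$, so the ratio for $i=u$ exceeds $\theta_u-1$. ∎

Let $\chi(\theta)=\lfloor\theta/100\rfloor\bmod2$. The slope $\theta_u$ contains the term $200b_u$. Given $u$ and all other coefficients, it is therefore uniform modulo $200$. We will show that even the single bit $\chi(\theta_u)$ is hard to compute.

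## IV. Freezing a Sequential Calibrator

**Definition 3.** A *table scheme* maps $T$ to a table of $s$ cells of $w$ bits, where $2\le s\le kP^2$. It has a deterministic query procedure that receives $x\in\mathcal X$ and $\lfloor Z\rfloor$ for a real $Z$, reads cells adaptively, and outputs a bit. The procedure is defined on all inputs and tables. Its *success probability* is the probability, over $T,u,x$, that it outputs $\chi(\theta_u)$ on the query $(x,Z)=(x,\ell_u(x))$.

By (3), $kP^2\le2^w$, so an address fits in a cell.

**Lemma 4.** *A calibrator with latency $t$ and work $\tau$ yields a table scheme with $1+O(t\log h)$ probes and success probability above $0.6$.*

*Proof.* Run the calibrator on the hard stream. By Lemma 3, $|z_x-2V-\theta_u|<2$ with probability at least $2/3$. The slope $\theta_u$ is within $2$ of a multiple of $100$ with probability $0.04$. Hence $\chi(z_x-2V)=\chi(\theta_u)$ with probability above $0.62$. Fix a random string for which this still holds.

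The table stores all $Y_i$, so the query procedure can compute (4) with one probe. It then simulates the calibrator's response, remembering any writes that it makes. For this it needs the contents of any cell $c$ after sample $x-1$ of the main stream.

The main stream causes at most $2L\tau$ writes. Express their times with $6h+1$ digits in base $P$. Store in a perfect hash table [18] every pair consisting of an address $c$ and a prefix of a time at which $c$ was written. Such a table takes linear space and $O(1)$ probes per lookup.

With a full-length prefix, store the contents of $c$ after that sample. With a shorter prefix, store an array indexed by the next digit. If the extended prefix is absent from the hash table, then $c$ has the same contents at all times with that prefix, and the array entry holds these contents.

Binary search finds the longest stored prefix of $x-1$ in $O(\log h)$ probes, and this gives the required contents. If even the empty prefix is absent, the contents are zero. The table has $O(L\tau hP)$ cells, which is at most $L\tau BP=kP^2$. ∎

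## V. A Lower Bound on the Latency

Write $v_0,v_1,\ldots,v_h=u$ for the path to the random leaf. We show that the $r$-th probe of a table scheme behaves almost as if the query lay on $\ell_{v_r}$ instead of $\ell_u$. Each probe thus advances only one level of the tree.

### A. Averaging over the Arrival Time

**Lemma 5.** *Let $f:\mathcal X\times\mathbb R\to\{0,1\}$ be measurable and let $M>0$. Let $\lambda,\Delta:\mathcal X\to\mathbb R$ be fixed, with $|\Delta|\le M/(6L)$. Put $\ell(x)=\lambda(x)+M(aL+bx)$ for $(a,b)$ uniform in $[0,1]^2$. Then*

$$\mathbb E\left|\frac1L\sum_{x\in\mathcal X}\Big(f(x,\ell(x)+\Delta(x))-f(x,\ell(x))\Big)\right|\le\sqrt{2/L}.$$

*Proof.* Let $d_x\in[-1,1]$ be the term indexed by $x$. For $x\ne x'$, consider the translation

$$(a,b)\mapsto(a-\xi x/L,\ b+\xi),\qquad\xi=\frac{\Delta(x')}{M(x'-x)}.$$

It preserves $\ell(x)$, and hence $d_x$, and it adds $\Delta(x')$ to $\ell(x')$. So $\mathbb E[d_xd_{x'}]$ is the difference between the means of $d_xf(x',\ell(x'))$ over the translated square and over the original square.

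The uniform laws on these squares have total variation distance at most $3|\xi|\le1/(2L)$. Thus $\mathbb E[d_xd_{x'}]\le1/L$. Including the diagonal terms gives $\mathbb E(L^{-1}\sum_xd_x)^2\le2/L$, and Cauchy–Schwarz finishes the proof. ∎

### B. The Real and the Ideal Process

Fix a table scheme with at most $h-2$ probes, and pad it to exactly $h-2$. Encode its output bit $\beta$ as one more address, $\beta+1$. A query then produces addresses $A_1,\ldots,A_{h-1}\in\{1,\ldots,s\}$.

Put $p=P^{-2}$, so that $ps\le k$. Let $\nu$ be the law of a set that contains each address independently with probability $p$. For $R\sim\nu$ and a fixed address $A$,

$$\Pr[R\cup\{A\}=U]=\nu(U)\,\mathbf 1[A\in U]/p.\tag{5}$$

A *view* of length $r$ is a list of address sets $U_1,\ldots,U_r$ together with the contents of their cells. In the *real process*, we run the query $(x,\ell_u(x))$ and set $U_r=R_r\cup\{A_r\}$, with a fresh $R_r\sim\nu$ in each round. Let $\Pi_r$ be the view after $r$ rounds.

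A query *follows* a view $\pi$ of length $r-1$ if its $j$-th address lies in $U_j$ for all $j<r$. Whether it does can be decided from the query and $\pi$ alone. If it does, they also determine its $r$-th address. Let $f_{\pi,U}(x,Z)$ indicate that $(x,Z)$ follows $\pi$ and that its $r$-th address lies in $U$. For a line $\ell$, define

$$F_{\pi,U}(\ell)=\frac{p^{-r}}L\sum_{x\in\mathcal X}f_{\pi,U}(x,\ell(x)),\qquad F_\pi(\ell)=\sum_U\nu(U)F_{\pi,U}(\ell).$$

Thus $F_\pi(\ell)$ is $p^{-(r-1)}$ times the fraction of $x$ for which $(x,\ell(x))$ follows $\pi$. By (5), every view $\pi$ whose contents agree with the table satisfies

$$\Pr[\Pi_{r-1}=\pi\mid T,u]=\nu(U_1)\cdots\nu(U_{r-1})\,F_\pi(\ell_u).\tag{6}$$

Consequently, given $T$, $u$ and $\Pi_{r-1}=\pi$, the set $U_r$ has law $\kappa_{\pi,\ell_u}$, where

$$\kappa_{\pi,\ell}(U)=\nu(U)F_{\pi,U}(\ell)/F_\pi(\ell).$$

One can sample $\kappa_{\pi,\ell}$ as follows. Choose $x$ uniformly among those for which $(x,\ell(x))$ follows $\pi$. Take the $r$-th address of this query and add it to a fresh $R_r\sim\nu$. If $F_\pi(\ell)=0$, we define $\kappa_{\pi,\ell}$ by adding address $1$ instead.

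The *ideal process* draws $T$ and $u$ in the same way. In round $r$, it uses the sampling procedure just described to draw $U_r$ from $\kappa_{\Pi_{r-1},\ell_{v_r}}$. It then reveals the true contents of these cells.

Let $\eta=\sqrt{3hw/B}$.

**Lemma 6.** *Let $1\le r\le h$ and $G_r=(u,\ell_{v_{r-1}},\Pi_{r-1})$. In the ideal process, $(G_r,T_{v_r})$ is within total variation distance $\eta$ of $(G_r,T')$, where $T'$ consists of fresh uniform coefficients.*

*Proof.* For $r=1$ the view is empty and the two laws are equal. Let $r\ge2$, and write $\mathrm I$ for mutual information. We use twice that $\sum_i\mathrm I(X_i;W)\le\mathrm I((X_i)_i;W)$ for independent $X_i$.

Let $\Sigma$ consist of $R_1,\ldots,R_{r-1}$ and the contents of their cells. The sets are independent of $T$, and their contents have expected length at most $hpsw$ bits. Hence $\mathrm I(T;\Sigma)\le hkw$.

The $k$ subtrees of the root are independent, and the path is uniform and independent of $(T,\Sigma)$. Therefore

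$$\mathrm I(T_{v_1};\Sigma\mid v_{r-1})\le hw.$$

The view $\Pi_{r-1}$ is determined by $\Sigma$ together with the added addresses and their contents. These take at most $2hw$ bits, so

$$\mathrm I(T_{v_1};\Pi_{r-1}\mid v_{r-1})\le3hw.$$

Let $J=(v_{r-1},\rho_{v_1},\ldots,\rho_{v_{r-1}})$, and let $T^{(1)},\ldots,T^{(B)}$ be the coefficients of the subtrees of the children of $v_{r-1}$. Given $v_{r-1}$, these subtrees and the functions in $J$ are determined by disjoint parts of $T_{v_1}$. Given $J$, the subtrees are independent and uniform. The chain rule gives

$$\sum_{i=1}^B\mathrm I(T^{(i)};\Pi_{r-1}\mid J)\le3hw.$$

The first $r-1$ ideal rounds do not use the child indices $i_r,\ldots,i_h$. These indices are thus uniform and independent of $(T,J,\Pi_{r-1})$. Since $T_{v_r}$ is uniform given $(u,J)$,

$$\mathrm I(T_{v_r};G_r)\le\mathrm I(T_{v_r};\Pi_{r-1}\mid u,J)\le3hw/B .$$

Pinsker's inequality gives the claim. ∎

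**Lemma 7.** *The laws of $(T,u,\Pi_{h-1})$ in the two processes are within total variation distance $(h-1)(\eta+3/P)$.*

*Proof.* Run both processes with the same $T$ and $u$. While their views agree, couple the next sets optimally. For a view $\pi$ of length $r-1$, put

$$D_\pi=\sum_U\nu(U)\left|F_{\pi,U}(\ell_u)-F_{\pi,U}(\ell_{v_r})\right|.$$

After normalization, two nonzero nonnegative vectors $a,b$ have total variation distance at most $\|a-b\|_1/\|a\|_1$. From a common view $\pi$, the processes therefore separate in round $r$ with probability at most

$$\min\{1,D_\pi/F_\pi(\ell_u)\}\le\mathbf 1[F_\pi(\ell_u)<1/P]+\min\{1,PD_\pi\}.\tag{7}$$

This also holds if $F_\pi(\ell_{v_r})=0$, because then $D_\pi=F_\pi(\ell_u)$.

A common view is both the real view and the ideal view. We may thus bound the first term of (7) by its mean in the real process, and the second by its mean in the ideal process.

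By (6), the first mean is at most $1/P$.

The second term is a function of $(G_r,T_{v_r})$ with values in $[0,1]$. By Lemma 6, replacing $T_{v_r}$ by fresh coefficients changes its mean by at most $\eta$. After this replacement, condition on $G_r$ and on the coefficients strictly below $v_r$. This fixes $\pi$, the function $\lambda=\ell_{v_r}-\rho_{v_r}$, and the difference $\Delta=\ell_u-\ell_{v_r}$. The pair $(a_{v_r},b_{v_r})$ remains uniform.

Lemma 2 gives $|\Delta|\le M_r/(6L)$. Applying Lemma 5 to each $f_{\pi,U}$, we obtain

$$\mathbb E[PD_\pi]\le P\cdot p^{-r}\sqrt{2/L}\le\sqrt2\,P^{1-h}\le2/P .$$

Each of the $h-1$ rounds therefore contributes at most $\eta+3/P$. ∎

### C. Complexity Analysis

**Proposition 1.** *A table scheme with at most $h-2$ probes has success probability below $0.6$.*

*Proof.* Given a final view, guess $1$ if $2\in U_{h-1}$ and $0$ otherwise. In the real process, this guess equals the scheme's output except with probability at most $p$.

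In the ideal process, apply Lemma 6 with $r=h$. With fresh leaf coefficients, $\chi(\theta_u)$ is a fair bit independent of the view. So the guess is correct with probability at most $1/2+\eta$.

By Lemma 7, the scheme succeeds with probability at most $1/2+h(\eta+3/P)$. Since $h^3\le w$ and $B=w^3$, we have $h\eta\le\sqrt{3/w}$. Also $P\ge w^{3h}$. The total is below $0.6$ because $w$ is large. ∎

**Theorem 1.** *Let $h_0$ be given by (1), and suppose it exceeds a suitable absolute constant. Every calibrator with work $\tau$ has latency $\Omega(h_0/\log h_0)$.*

*Proof.* Take $h=\lfloor h_0/10\rfloor$. Then

$$\log(4V)=2+72h^3\log w+24h^2\log\tau\le2+0.32\log K<\log K,$$

so (3) holds. By Lemma 4 and Proposition 1, the latency $t$ satisfies $1+O(t\log h)\ge h-1$. ∎

**Corollary 1.** *Let $w=\Theta(\log N)$ and $K=N^{\Omega(1)}$. Every calibrator with work at most $2^{\log^{1/3}N}$ has latency*

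$$\Omega\!\left(\frac{\log^{1/3}N}{(\log\log N)^{4/3}}\right).$$

*The same lower bound holds for the worst-case time per sample of every calibrator.*

*Proof.* Here $h_0=\Theta((\log N/\log\log N)^{1/3})$. A calibrator with worst-case time $t\le w$ has latency $t$ and work $w$. If $t>w$, the bound is immediate. ∎

## VI. Sequential Algorithms with Sublogarithmic Latency

The following algorithms are deterministic and run on the word RAM. Both output the integer nearest to $\mu_n$, which is optimal by Theorem 1 of [1].

The first uses a result of Chan and Pătraşcu [9], in this weaker form. Given $m$ sorted disjoint segments that span a vertical slab and have $O(w)$-bit rational endpoints, one can build in $O(m)$ time a structure that locates a point among them in $O(\sqrt w)$ time.

**Proposition 2.** *The optimal mapping can be updated in $O(\sqrt w)$ worst-case time per sample.*

*Proof.* The groups of PAVA are the edges of the lower convex hull of the points $(i,S_i)$. Keep them in an array used as a stack. To the right of the hull, the lines through the edges are disjoint and sorted. If exactly $d$ of them pass strictly below the new point, we truncate the stack to $d$ edges and push one edge. Only finding $d$ takes more than constant time.

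Let $\Phi=2^{\lceil\sqrt w\rceil}$. For each $1\le j\le\lceil\sqrt w\rceil$, divide the stack positions into blocks of size $\Phi^j$. Split the construction of a block's search structure into $\Phi^j$ chunks of constant time.

A push at the $m$-th position of a block runs chunk $m$ for the preceding block. It restarts that construction if $m=1$, and it skips a chunk that has already run since the last restart. This costs $O(\sqrt w)$ per push. The stack grows by at most one edge at a time. Hence, whenever the next block is full, a block's structure is complete and describes its current edges.

For stack height $H$, set $e_0=H$ and $e_j=\Phi^j\max\{0,\lfloor H/\Phi^j\rfloor-1\}$. These numbers are nonincreasing and end at zero. The positions in $(e_j,e_{j-1}]$ form fewer than $2\Phi$ completed blocks of size $\Phi^{j-1}$, which are single edges when $j=1$.

Compare the new point with the lines at the positions $e_j$. Then binary search among the blocks of the resulting range, and query one structure. Each of these steps takes $O(\sqrt w)$ time. ∎

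**Proposition 3.** *For every integer $2\le\sigma\le K$, there is a calibrator with work $O(\sigma^2w^3)$ and latency $O((\log K/\log\sigma)^2)$.*

*Proof.* After $n$ samples, define

$$\psi(j)=\min_{0\le i\le n}\left[\left(j-\tfrac12\right)(n+1-i)-(S_n-S_i)\right].$$

By (2), the answer to the next target $y$ is the largest integer $j^*$ with $\psi(j^*)\le y$. The function $\psi$ is concave, and its increments $\delta(j)=\psi(j+1)-\psi(j)$ lie in $[1,N]$.

A $\sigma$-ary tree with timestamps implements an array of size $K+1$ with lookups in $O(\log_\sigma K)$ time and interval assignments in $O(\sigma w)$ time. We keep a minimizing index for each $j\in\{0,\ldots,K\}$ in such an array. After the next sample, it suffices to assign $n+1$ to all $j>j^*$. With the stored sums $S_i$, one lookup evaluates $\psi$.

Between samples, use binary searches to split $\mathcal Q$ into $O(\sigma w)$ intervals, on each of which $\delta$ varies by a factor of at most $1+1/\sigma$. In a second array, assign to each target $y$ the left end of the interval containing its answer. Since the answer is monotone in $y$, this takes $O(\sigma w)$ interval assignments. The total time is $O(\sigma^2w^3)$.

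When $y$ arrives, start at this left end and repeat the Newton step

$$j\leftarrow j+\lfloor(y-\psi(j))/\delta(j)\rfloor .$$

By concavity it never passes $j^*$, and it advances exactly when $j<j^*$. Because $y-\psi(j)\ge(j^*-j)\delta(j)/(1+1/\sigma)$, the remaining gap is less than $(j^*-j)/(\sigma+1)+1$. Thus $O(\log_\sigma K)$ steps suffice. ∎

**Remark 1.** For $w=\Theta(\log N)$ and $K=N^{\Omega(1)}$, the optimal worst-case time per sample lies between $(\log N)^{1/3-o(1)}$ and $O(\sqrt{\log N})$. With work $K^{\varepsilon}$ for a small constant $\varepsilon>0$, the optimal latency lies between $\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$ and $O(\varepsilon^{-2})$. We do not determine the exact exponents. Our hard streams use targets with $\Theta(\log K)$ bits, so the lower bound says nothing about binary targets.

The $O(K)$ worst-case bound of [1] for ordered scores can therefore be made sublogarithmic for fine quantizers, but no algorithm can bring it down to the constant amortized cost of PAVA.
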